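# Slow persuasion by iterated concavification

Claude

*Autonomous unpublished manuscript*

**Abstract.** How should a sender persuade a myopic decision-maker when information can be produced only at a bounded rate? We solve this problem for any finite number of states and any bounded, upper semi-continuous flow payoff. The bound applies to the expected growth of a strictly convex measure of certainty, and evidence may otherwise take any form. The value is the limit of an explicit sequence of concavifications, carried out at rising prices of information. Along every optimal policy, this price falls and the sender's expected flow payoff rises. She gains nothing from producing evidence in secret. In contrast with the case of Brownian evidence, slowness does not inhibit long-run information provision. With two states, the long-run outcome is optimal in unconstrained persuasion, however tight the bound. With more states, it is never strictly less informative than a unique unconstrained optimum, and it can be strictly more informative, to the decision-maker's benefit.

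## 1 Introduction

Evidence is slow to come by, and decisions do not wait for it. A firm testing a product must consider both what its investors will eventually learn and what they will do in the meantime. In this paper, we ask how such a sender should use a limited capacity to produce information, and whether the limit leads her to reveal less.

Escudé and Sinander (2023) posed these questions, and answered them for two states and Brownian evidence. Their sender controls the intensity of a public signal, subject to a cap, and a decision-maker acts at every instant. They find that the cap inhibits information provision. Over the long run, the sender reveals less than in the unconstrained model of Kamenica and Gentzkow (2011), and less still when the cap is tighter.

The Brownian model combines two restrictions: it limits the rate at which uncertainty is resolved, and it forces beliefs to move continuously. We keep the first and drop the second. Our sender may choose any belief martingale on any finite state space, provided that a strictly convex function $H$ of the belief grows in expectation at rate at most $\lambda$. (We take $H$ to be finite and continuous, except that with two states it may diverge at the degenerate beliefs.) Her flow payoff $u$ is any bounded, upper semi-continuous function of the belief, and she discounts at rate $r$. The Brownian model results from choosing a particular $H$ and insisting on continuous paths.

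Our first result gives the value $v$. Write $\operatorname{cav}_k f$ for the value of static persuasion with payoff $f$ when information costs $k$ per unit of $H$. Fix $\eta>0$, and compute
$$V_0=\operatorname{cav}u,\qquad V_j=\operatorname{cav}_{j\eta r/\lambda}\,\min\{u+j\eta,\;V_{j-1}\}.$$
After $\lceil(\sup u-\inf u)/\eta\rceil$ steps, the result is within $\eta$ of $v$ at every belief, and the same computation delivers an $\eta$-optimal policy (Theorem 1). The value is also the unique solution of a Bellman equation that contains no derivatives, and so holds at every belief even if $u$ is discontinuous.

We next describe optimal behaviour (Theorem 2). The shadow price of information is proportional to $v-u$, and it falls along almost every path of every optimal policy. The sender thus takes her most lucrative opportunities first, and her flow payoff is a submartingale. Each piece of news moves the belief along a flat of a concave envelope, as in static persuasion at the current price.

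This structure determines what is learned in the long run (Theorem 3). At any speed, the sender stops only at beliefs at which an unconstrained sender would be content to stop. With two states, the long-run outcome is therefore optimal in unconstrained persuasion. With more states, it can be strictly *more* informative than the unique unconstrained optimum, but never strictly less. The reason for the excess is that a slow sender reveals things for the sake of her interim payoff, and cannot take them back.

Two further results follow. The sender gains nothing from producing evidence in secret and committing to when and how to release it (Theorem 4). And if expected-utility players differ only in their priors, the sender eventually reveals all decision-relevant information, at any speed (Corollary 2).

These conclusions do not contradict those of Escudé and Sinander, whose sender has fewer options. They show that the inhibition found there comes from the continuity of beliefs, and that a speed limit alone does not produce it.

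### 1.1 Related literature

Concavification is due to Aumann and Maschler (1995) and Kamenica and Gentzkow (2011). The operator $\operatorname{cav}_k$ is that of costly persuasion (Gentzkow and Kamenica, 2014) and rational inattention (Caplin, Dean and Leahy, 2022). Le Treust and Tomala (2019) use it to price a static capacity constraint.

Our constraint comes from the literature on flexible dynamic learning, in particular Zhong (2022) and Hébert and Woodford (2023), where a single agent chooses when to stop and act. The idea that optimal learning concavifies the value net of an endogenously priced cost is Zhong's, and our Bellman equation is a flow-payoff counterpart of his. Poisson implementation of a fixed experiment appears in Zhong (2017), and Pomatto, Strack and Tamuz (2023) study the corresponding 'dilution' of experiments. Sannikov and Zhong (2024) and Koh, Sanguanmoo and Zhong (2026) treat stopping problems by duality. Their reductions pool histories at which the agent has not yet stopped, which is not harmless when he acts at every instant.

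The closest learning model is that of Georgiadis-Harris (2021), whose agent must act at an exogenous random time. With an exponential clock, that is our problem with $u$ the convex indirect utility of the agent's own decision. A falling shadow price can be seen in the explicit solutions of these learning models. Barilla (2025) allows general flow payoffs, with a changing binary state and linear costs in place of a capacity constraint. To our knowledge, the recursion above is new, as are the results on the form and long-run outcome of optimal policies for general flow payoffs and many states. The recursion fixes values in increasing order of an index, an idea familiar from Dijkstra (1959).

Brocas and Carrillo (2007), Henry and Ottaviani (2019) and Che, Kim and Mierendorff (2023) study gradual persuasion before a single, game-ending decision. Ni, Shen and Tang (2023) study undiscounted persuasion with a restricted set of repeatable experiments. Urgun and Whitmeyer (2025) show that garbling Brownian evidence does not help in a stopping problem, provided public learning never runs ahead of full transparency. Theorem 4 has a similar message for flexible evidence and flow payoffs, with no such proviso.

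### 1.2 Roadmap

We set out the model in §2. We characterise the value in §3 and optimal information provision in §4. Secret evidence is treated in §5, and differing priors in §6.

## 2 Model

### 2.1 State and payoffs

The state is fixed and takes one of $n\ge2$ values. Let $\Delta$ be the simplex of beliefs. At each time $t\in\mathbf R_+$, a decision-maker takes an action that is myopically optimal at the public belief $p_t$. (Escudé and Sinander show that a long-lived decision-maker behaves this way in Markov perfect equilibrium.) The sender then earns the flow payoff $u(p_t)$, which she discounts at rate $r>0$.

We assume only that $u:\Delta\to\mathbf R$ is bounded and upper semi-continuous. This covers every finite expected-utility game in which ties are broken in the sender's favour.

### 2.2 The sender's information provision

Certainty is measured by a continuous function $H:\Delta\to[0,\infty]$ that is strictly convex on $K:=\{H<\infty\}$. Throughout, we assume one of the following:

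- **(H1)** $K=\Delta$.
- **(H2)** $n=2$, $K$ consists of the non-degenerate beliefs, and $u$ is continuous at the two degenerate ones.

Shannon information and posterior variance fall under (H1). Fix a speed $\lambda>0$, and write $c:=\lambda/r$.

**Definition 1.** A *policy* from the prior $p_0\in K$ is a $K$-valued càdlàg martingale $(p_t)$ starting at $p_0$, on a filtered probability space satisfying the usual conditions, such that
$$\mathbf E_t H(p_{t+h})-H(p_t)\le\lambda h\qquad\text{for all }t,h\ge0 .$$

Here $\mathbf E_t$ is expectation conditional on the time-$t$ history. The sender's value is
$$v(p_0):=\sup\ \mathbf E\int_0^\infty re^{-rt}u(p_t)\,dt,$$
where the supremum is over policies from $p_0$.

Case (H2) accommodates the Brownian model, in which $dp_t=\sqrt{\lambda_t}\,p_t(1-p_t)\,dB_t/\sigma$ with $\lambda_t\le\lambda$. Following Morris and Strack (2019), let
$$H(p)=2\sigma^2(2p-1)\log\frac p{1-p},\qquad\text{so that}\qquad H''(p)=\frac{2\sigma^2}{p^2(1-p)^2}.$$
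By Itô's lemma, $H(p_t)$ has drift $\lambda_t$. For continuous paths, our constraint is thus the same as that of Escudé and Sinander.

A *split* of $p\in K$ is a finitely supported probability $\mu$ on $K$ with mean $p$. It is *trivial* if $\mu=\delta_p$. The *cost* of any probability $\mu$ with mean $p$ is $C(\mu):=\int H\,d\mu-H(p)$. By Jensen's inequality,
$$C(\mu)\ge\int\Gamma(p,q)\,\mu(dq),\qquad\text{where }\ \Gamma(p,q):=H(p)+H(q)-2H\big(\tfrac{p+q}2\big).\tag{1}$$
The function $\Gamma$ is continuous on $K\times\Delta$, and strictly positive off the diagonal.

The sender can *dilute* any non-trivial split $\mu$ of $p$. She holds the belief at $p$ until an exponential time with rate $\lambda/C(\mu)$, and then draws the new belief from $\mu$. This respects the constraint. If her continuation payoff is $\pi$, it earns her
$$\frac{C(\mu)\,u(p)+c\int\pi\,d\mu}{C(\mu)+c}.\tag{2}$$

### 2.3 Static benchmarks

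An unconstrained sender earns $(\operatorname{cav}u)(p_0)$, where $\operatorname{cav}u$ is the concave envelope of $u$ on $\Delta$. An *unconstrained optimum* is a distribution of beliefs with mean $p_0$ that attains this value. She is content to reveal nothing on the set
$$Z:=\{p\in\Delta: u(p)=(\operatorname{cav}u)(p)\},$$
which is closed and contains the degenerate beliefs.

For bounded $f:K\to\mathbf R$ and $k\ge0$, the value of static persuasion at price $k$ is
$$(\operatorname{cav}_kf)(p):=\sup\Big\{\int f\,d\mu-kC(\mu):\mu\text{ a split of }p\Big\}.$$
We have $\operatorname{cav}_0u=\operatorname{cav}u$ on $K$; under (H2), this uses continuity of $u$ at the endpoints. The following standard facts are proved in appendix A.

**Lemma 1.** Let $f:K\to\mathbf R$ be bounded and upper semi-continuous, and let $k\ge0$.

(a) $\operatorname{cav}_kf$ is the least $g\ge f$ such that $g-kH$ is concave. It is continuous, at most $\sup f$, and convex and non-increasing in $k$.

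(b) $\int\operatorname{cav}_kf\,d\mu\le(\operatorname{cav}_kf)(p)+kC(\mu)$ for every probability $\mu$ on $K$ with mean $p$ and finite cost.

(c) If $k>0$, the supremum is attained by a split with at most $n$ atoms, at each of which $\operatorname{cav}_kf=f$.

## 3 The sender's value function

### 3.1 A two-action example

In the leading example of Escudé and Sinander, $n=2$, with $u(p)=0$ for $p<2/3$ and $u(p)=3p-1$ for $p\ge2/3$. An unconstrained sender reveals the state. A sufficiently slow Brownian sender stops at $2/3$, since any further evidence could tip the belief into the region where she earns nothing.

Our sender does not stop there. Splitting $2/3$ into $1/6$ and $11/12$, with probabilities $1/3$ and $2/3$, raises her expected flow payoff from $1$ to $7/6$. By (2), diluting this split beats stopping, however small $\lambda$ is. She gives up nothing while she waits, because the belief stays where it is.

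### 3.2 The Bellman equation

The *price of information* at $p$, given continuation payoff $f$, is the best available gain per unit of cost:
$$\kappa_f(p):=\sup\Big\{\frac{\big(\int f\,d\mu-f(p)\big)^+}{C(\mu)}:\mu\text{ a non-trivial split of }p\Big\},$$
with $\sup\varnothing=0$. Equivalently,
$$\kappa_f(p)\le k\iff(\operatorname{cav}_kf)(p)=f(p).\tag{3}$$
A sender who spends $\lambda$ units per period at this price has the Bellman equation $r(w-u)=\lambda\kappa_w$, or
$$w=u+c\,\kappa_w\quad\text{on }K.\tag{B}$$

For bounded measurable $w$ and any belief process, define
$$M^w_t:=w(p_t)-r\int_0^t(w-u)(p_s)\,ds .$$
Fubini's theorem gives
$$\mathbf E\int_0^\infty re^{-rt}u(p_t)\,dt=\int_0^\infty re^{-rt}\,\mathbf EM^w_t\,dt.\tag{4}$$
In place of Itô's lemma, we use the following fact, proved in appendix A.

**Lemma 2.** Let $X$ be bounded and adapted, and $Y$ bounded and progressively measurable. If $\mathbf E_tX_{t+h}\le X_t+hY_t$ for all $t,h\ge0$, then $X_t-\int_0^tY_s\,ds$ is a supermartingale.

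**Lemma 3 (verification).** If $w$ is bounded and upper semi-continuous and $w\ge u+c\kappa_w$, then $M^w$ is a supermartingale under every policy. Hence $w\ge v$.

*Proof.* The conditional law of $p_{t+h}$ at time $t$ has mean $p_t$ and cost at most $\lambda h$. Apply Lemma 1(b) to this law, with $k=(w-u)(p_t)/c$. By (3),
$$\mathbf E_tw(p_{t+h})\le w(p_t)+k\lambda h=w(p_t)+rh\,(w-u)(p_t).$$
Now use Lemma 2 and (4). ∎

### 3.3 Characterisation of the value function

Fix $\eta>0$. Let $k_j:=j\eta/c$, and let $N$ be the least positive integer with $N\eta\ge\sup u-\inf u$. Define functions on $K$ by
$$V_0:=\operatorname{cav}u,\qquad V_j:=\operatorname{cav}_{k_j}\min\{u+j\eta,\;V_{j-1}\}\quad(j=1,\dots,N).\tag{5}$$

**Theorem 1 (value).**

(a) For every $\eta>0$, we have $V_N-\eta\le v\le V_N$. From any prior, the sender can earn at least $V_N-\eta$ by fewer than $N$ successive dilutions, each with at most $n$ outcomes.

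(b) The value $v$ is continuous, and is the unique bounded, upper semi-continuous solution of (B).

The recursion has a simple picture. A membrane starts at $\operatorname{cav}u$ and sags as the price $k$ rises. At the same time, the graph of $u+ck$ rises to meet it. Where the two touch, the membrane sticks, and its final shape is $v$. A belief's value can be settled at the moment of contact because the sender never needs to move to a belief with a higher price.

*Proof.* Write $\psi_j:=\min\{u+j\eta,V_{j-1}\}$ and $V:=V_N$. Each $\psi_j$ is bounded and upper semi-continuous, so Lemma 1 applies.

*Step 1: the recursion.* The function $V_{j-1}-k_{j-1}H$ is concave, and hence so is $V_{j-1}-k_jH$. Since $V_{j-1}\ge\psi_j$, it follows by induction that
$$u\le\psi_j\le V_j\le V_{j-1}.$$
If $V_j(q)\le u(q)+j\eta$, then $\psi_{j+1}(q)=V_j(q)$, and so $V_{j+1}(q)=V_j(q)$. Repeating this gives $V(q)=V_j(q)$. This applies in particular wherever $V_j=\psi_j$.

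Thus by Lemma 1(c), for every $p\in K$ and $1\le j\le N$, there is a split $\mu$ of $p$ with at most $n$ atoms such that
$$V\le u+j\eta\ \text{ on }\operatorname{supp}\mu,\qquad\int V\,d\mu-k_jC(\mu)=V_j(p)\ge V(p).\tag{6}$$

*Step 2: the upper bound.* Fix $p$, and let $j$ be the least index with $V_j(p)=V(p)$. Since $V\le V_j$ and $V_j-k_jH$ is concave, we have $(\operatorname{cav}_{k_j}V)(p)=V(p)$. So $\kappa_V(p)\le k_j$.

If $j\ge1$, then $\psi_j(p)\le V_j(p)<V_{j-1}(p)$, which forces $\psi_j(p)=u(p)+j\eta$. Thus $V(p)\ge u(p)+ck_j$, and this inequality also holds if $j=0$. Hence
$$V\ge u+c\kappa_V,\tag{7}$$
and Lemma 3 gives $v\le V$.

*Step 3: the policy.* The *rank* of a belief $q$ is the least integer $j\ge0$ with $V(q)\le u(q)+j\eta$. It is at most $N$. At a belief of rank $0$ or $1$, let the sender stop. At a belief $q$ of rank $j\ge2$, let her dilute the split $\mu$ of $q$ given by (6) with index $j-1$. Its atoms have rank at most $j-1$, so it is non-trivial, and fewer than $N$ dilutions occur.

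We show by induction on rank that the payoff $\pi$ of this policy is at least $V-\eta$. This is clear for ranks $0$ and $1$. For rank $j\ge2$, write $C=C(\mu)$. By (2) and (6),
$$(C+c)\,\pi(q)\ge C\big(V(q)-j\eta\big)+c\big(V(q)+k_{j-1}C-\eta\big)=(C+c)\big(V(q)-\eta\big).$$
This proves (a). As a uniform limit of continuous functions, $v$ is continuous.

*Step 4: $v$ solves* (B). By (7), $\int V\,d\mu-V(p)\le(V-u)(p)\,C(\mu)/c$ for every split $\mu$ of $p$. Letting $\eta\to0$ yields $v\ge u+c\kappa_v$.

For the converse, suppose that $0<ck<(v-u)(p)$. Take $\eta=ck/j$, so that $k_j=k$ and $j\le N$. The split $\mu$ in (6) is supported on $\{v\le u+ck\}$. This set is closed in $K$, excludes $p$, and does not depend on $j$. By (1), therefore, $C(\mu)\ge\gamma$ for some $\gamma>0$ independent of $j$.

By (a) and (6), $\int v\,d\mu-v(p)\ge kC(\mu)-\eta$. So $\kappa_v(p)\ge k-\eta/\gamma$. Letting $j\to\infty$ gives $\kappa_v(p)\ge k$, as required.

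*Step 5: uniqueness.* Let $w$ be a bounded, upper semi-continuous solution. Lemma 3 gives $w\ge v$. For $j\ge1$, the atoms of an optimal split for $\operatorname{cav}_{k_j}w$ satisfy $\kappa_w\le k_j$, and hence $w\le u+j\eta$. Therefore
$$w\le\operatorname{cav}_{k_j}w=\operatorname{cav}_{k_j}\min\{w,\;u+j\eta\}.$$
Taking $j=1$ gives $w\le V_0+\eta$. If $w\le V_{j-1}+\eta$, the same inequality gives $w\le V_j+\eta$. Thus $w\le V_N+\eta\le v+2\eta$ for every $\eta>0$. ∎

From now on, write
$$\kappa:=\kappa_v=(v-u)/c,\qquad v_k:=\operatorname{cav}_kv,\qquad Z_k:=\{p\in K:\kappa(p)\le k\}.$$
The price $\kappa$ is bounded and lower semi-continuous. So $Z_k$ is closed in $K$, and by (3) it equals $\{v_k=v\}$.

**Corollary 1.** At any $p\in K$, the following are equivalent: $v(p)=u(p)$; $v(p)=(\operatorname{cav}u)(p)$; and $p\in Z$. In particular, $Z_0=Z\cap K$, whatever $\lambda$ may be.

*Proof.* Since $u\le v\le\operatorname{cav}u$, we have $v_0=\operatorname{cav}u$. By (B) and (3), each of the first two statements is equivalent to $\kappa(p)=0$. Together they imply the third, and the third implies both. ∎

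## 4 Optimal information provision

### 4.1 The falling price of information

Write $\kappa_t:=\kappa(p_t)$. By Lemma 3 and (4),
$$\text{a policy is optimal}\iff M^v_t=v(p_t)-\lambda\int_0^t\kappa_s\,ds\ \text{ is a martingale.}\tag{8}$$
An optimal policy therefore remains optimal as time passes. Let $\tau_k$ be the first time at which $p_t\in Z_k$. If $\kappa(p_0)>k$, let $O_k$ be the connected component of $\{\kappa>k\}$ that contains $p_0$.

**Theorem 2 (form).** From every prior, an optimal policy exists. Every optimal policy has the following properties almost surely.

(a) The price $\kappa_t$ is non-increasing and tends to zero. The flow payoff $u(p_t)$ is a submartingale.

(b) The constraint binds until $\tau_0$: the process $H(p_{t\wedge\tau_0})-\lambda(t\wedge\tau_0)$ is a martingale.

(c) If the belief jumps at time $s$ and $k=\kappa_{s-}>0$, then the concave envelope of $v-kH$ is affine on the segment $[p_{s-},p_s]$, and touches $v-kH$ at both ends.

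(d) For any given $k$ with $0\le k<\kappa(p_0)$, the belief stays in $O_k$ before $\tau_k$. If $\tau_k<\infty$, then $p_{\tau_k}$ lies on the boundary of $O_k$.

The proof is in appendices B and C. Parts (a)–(d) are necessary conditions for exact optimality, whereas the explicit policies of Theorem 1 are optimal to within $\eta$.

With two states, the sets $O_k$ are intervals that widen as $k$ falls. By (d), the belief leaves each of them through an endpoint. For $k>0$, the martingale property then determines the law of $p_{\tau_k}$.

A Brownian belief keeps returning to places that it has visited, which is at odds with a falling price. In finite two-state games, continuity is therefore always costly.

**Proposition 1.** Let $n=2$, let $u$ be piecewise affine with finitely many pieces, and let $p_0\notin Z$. Then no policy with continuous paths is optimal.

*Proof.* Suppose that such a policy is optimal. It is not a.s. constant, by Corollary 1. Being a time-changed Brownian motion, it has positive probability of covering a neighbourhood of $p_0$ and then returning to $p_0$. By Theorem 2(a), $\kappa$ must be constant and positive near $p_0$.

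Hence $v=u+c\kappa$ is affine, with $\kappa>0$, on some interval $I=(p_0,p_0+\delta)$. There is a date $t$ at which $p_t\in I$ with positive probability. From then until the belief leaves $I$, the process $v(p_s)$ is a martingale while $\int\kappa_s\,ds$ strictly increases. This contradicts (8). ∎

### 4.2 Comparative statics

Doubling the speed at most doubles the gain from persuasion.

**Proposition 2.** As $\lambda$ increases, $v$ increases pointwise toward $\operatorname{cav}u$, and $(v-u)/\lambda$ is non-increasing.

*Proof.* A higher speed permits more policies, and (2) gives convergence. For the last claim, let $(p_t)$ be optimal at speed $\lambda$, and let $\alpha\in(0,1)$. Then $(p_{\alpha t})$ is a policy at speed $\alpha\lambda$. By (8),
$$\mathbf Eu(p_s)=v(p_0)+\lambda\int_0^s\mathbf E\kappa_t\,dt-c\,\mathbf E\kappa_s .$$
With $\rho=r/\alpha$, the slowed policy therefore earns
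$$v(p_0)-(1-\alpha)\,c\int_0^\infty\rho e^{-\rho s}\,\mathbf E\kappa_s\,ds .$$
Since $\kappa_s\le\kappa(p_0)$, this is at least $u(p_0)+\alpha(v-u)(p_0)$. ∎

### 4.3 Slow vs. unconstrained persuasion

The *long-run outcome* of a policy is the law $\nu$ of $p_\infty:=\lim_tp_t$. We compare distributions of beliefs in the Blackwell (convex) order.

**Theorem 3 (long run).** Fix any speed $\lambda>0$.

(a) The long-run outcome $\nu$ of every optimal policy is supported on $Z$. If $\nu$ is less informative than some unconstrained optimum, then $\nu$ is itself an unconstrained optimum. In particular, $\nu$ is never strictly less informative than a unique unconstrained optimum.

(b) Suppose that $p_0\notin Z$, and that $\operatorname{cav}u$ is affine on the connected component of $\Delta\setminus Z$ containing $p_0$. Then the long-run outcome of every optimal policy is an unconstrained optimum. With two states, this conclusion holds at every prior.

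(c) Let $n=3$, and take any $H$ satisfying (H1). There are a prior and a finite expected-utility game with a unique unconstrained optimum $\mu^*$ such that, under every optimal policy, $\nu$ is strictly more informative than $\mu^*$, and the decision-maker's payoff (discounted at rate $r$) is strictly higher than under $\mu^*$.

*Proof of (a) and (b).* We have $\kappa_t\to0$. If $p_\infty\in K$, then $\kappa(p_\infty)=0$ by lower semi-continuity, so $p_\infty\in Z$ by Corollary 1. Otherwise $p_\infty$ is degenerate, and again lies in $Z$.

If $\nu$ is less informative than an unconstrained optimum $\mu^*$, then concavity gives
$$\int u\,d\nu=\int\operatorname{cav}u\,d\nu\ge\int\operatorname{cav}u\,d\mu^*\ge\int u\,d\mu^*.$$
This proves (a).

For (b), note that under (H2), $v$ extends continuously to $\Delta$ with $v=u$ at the endpoints, because $u\le v\le\operatorname{cav}u$. Set $p_{\tau_0}:=p_\infty$ when $\tau_0=\infty$. The price is zero after $\tau_0$, so (8) and optional sampling give
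$$\mathbf Eu(p_\infty)=\mathbf Ev(p_\infty)=\mathbf Ev(p_{\tau_0})=\mathbf E(\operatorname{cav}u)(p_{\tau_0}).$$
If $p_0\in Z$, then $\tau_0=0$ and we are done. If not, the component in the statement is $O_0$, and $p_{\tau_0}$ lies in its closure by Theorem 2(d). Since $\operatorname{cav}u$ is affine there, the last expression equals $(\operatorname{cav}u)(p_0)$.

With two states, a concave envelope is affine on every interval on which it strictly exceeds the function. So the hypothesis holds whenever $p_0\notin Z$. ∎

With two states, let $P^-\le p_0\le P^+$ be the points of $Z$ nearest to the prior. The proof shows that a sender who stops at $\tau_0$ induces exactly the long-run beliefs $P^-$ and $P^+$, at every speed. In the two-action example, she always reveals the state in the limit.

Part (c) is proved in appendix D. In that game, the unconstrained sender reveals whether the state is 3, and says nothing about 1 versus 2. This takes a slow sender a long time, during which she is poorly paid. A little evidence about 1 versus 2 is quick to obtain and improves her interim payoff, so she provides it. Having done so, she can no longer keep these two states pooled, and with positive probability she ends up separating them.

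## 5 Secret evidence

So far, all evidence has been public. Suppose instead that the speed limit applies to the sender's *private* belief, and that she commits to an arbitrary rule for disclosing what she learns. She may delay, garble, or release stored evidence all at once.

Formally, she chooses a policy $(q_t)$ from $p_0$, with filtration $(\mathcal F_t)$, and a public filtration $\mathcal G_t\subseteq\mathcal F_t$ satisfying the usual conditions. The public belief is a càdlàg version of $p_t:=\mathbf E[q_t\mid\mathcal G_t]$, and her flow payoff is $u(p_t)$. The public belief need not respect the speed limit.

**Theorem 4 (secrecy).** No such scheme earns the sender more than $v(p_0)$.

Secrecy lets the sender store information for later use. This is of no help when its price only falls.

*Proof.* Write $\mathbf E_t$ for expectation given $\mathcal G_t$. The stock of undisclosed information is
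$$b_t:=\mathbf E_tH(q_t)-H(p_t)\ge0,\qquad b_0=0 .$$
The speed limit on $(q_t)$ implies that
$$\mathbf E_t\big[H(p_{t+h})+b_{t+h}\big]\le H(p_t)+b_t+\lambda h .$$
Since $v_k-kH$ is concave, it follows for each $k>0$ that
$$\mathbf E_t\big[v_k(p_{t+h})+kb_{t+h}\big]\le v_k(p_t)+k(b_t+\lambda h).\tag{9}$$

Define $W(p,b):=\inf\{v_k(p)+kb\}$, where the infimum is over rational $k>0$. Then $v(p)\le W(p,b)\le\sup u$ and $W(p,0)=v(p)$. Because $v_k(p)=v(p)$ for $k\ge\kappa(p)$, the infimum may be restricted to $k<\kappa(p)+\varepsilon$, for any $\varepsilon>0$. Hence $W(p,b+x)\le W(p,b)+\kappa(p)x$ for $x\ge0$.

Taking the infimum over $k$ in (9) now gives
$$\mathbf E_tW(p_{t+h},b_{t+h})\le W(p_t,b_t+\lambda h)\le W(p_t,b_t)+\lambda h\,\kappa(p_t).$$
By Lemma 2 and $W\ge v$, we obtain $\mathbf EM^v_t\le W(p_0,0)=v(p_0)$ for all $t$. The result follows from (4). ∎

## 6 Belief-based conflict of interest

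Suppose finally that the players have different full-support priors, but the same expected-utility payoff $f(a,\theta)$ over finitely many actions. Let $p$ denote the sender's belief, to which the speed limit applies. It determines the decision-maker's belief by Bayes's rule (Alonso and Câmara, 2016). With ties broken in the sender's favour, her flow payoff $u$ is bounded, upper semi-continuous, and continuous at the degenerate beliefs. Our results therefore apply.

Escudé and Sinander show that a conflict of this kind prevents full revelation when Brownian evidence is slow enough. A speed limit alone has no such effect.

**Corollary 2.** At any speed and under any optimal policy, the action taken at the belief $p_\infty$ is a.s. optimal in the true state. If no action is optimal in two different states, then the state is revealed in the limit.

*Proof.* Let $F(p):=\sum_\theta p(\theta)\max_af(a,\theta)$. We have $u\le F$, with equality at the degenerate beliefs, so $\operatorname{cav}u=F$. By Theorem 3(a), $u(p_\infty)=F(p_\infty)$. The action taken at $p_\infty$ is therefore optimal in every state in the support of $p_\infty$. ∎

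## Appendices

### A Proofs of Lemmata 1 and 2

*Lemma 1.* By definition, $\operatorname{cav}_kf-kH$ is the least concave majorant of $f-kH$ on $K$. The bound and the dependence on $k$ are also immediate from the definition.

Suppose that (H1) holds or that $k>0$. Then $f-kH$, set to $-\infty$ off $K$, is upper semi-continuous on $\Delta$. Its integral attains a maximum over the compact convex set of probabilities with mean $p$. It does so at an extreme point, which has at most $n$ atoms. By the same compactness, the maximum is upper semi-continuous in $p$.

A finite concave function on a simplex is lower semi-continuous (Rockafellar, 1970, Theorem 10.2). This gives continuity under (H1). Under (H2), continuity follows from concavity on an open interval.

Part (b) is Jensen's inequality. If $\mu$ is an optimal split, then (b) gives $\int\operatorname{cav}_kf\,d\mu\le\int f\,d\mu$, which completes (c). ∎

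*Lemma 2.* Fix $s$ and $A\in\mathcal F_s$. For $t\ge s$, let $g(t):=\mathbf E[\mathbf 1_AX_t]$ and $y(t):=\mathbf E[\mathbf 1_AY_t]$. Then $g(t+h)-g(t)\le hy(t)$. So $g$ is the sum of a linear function and a non-increasing one, and $g'\le y$ almost everywhere. Hence $g(t)-g(s)\le\int_s^tg'\le\int_s^ty$. ∎

### B Proof of Theorem 2: existence

Take policies $(p^m_t)$ from $p_0$ whose payoffs tend to $v(p_0)$. Pass to a subsequence along which two things hold. First, the laws of $(p^m_t)_{t\in\mathbf Q_+}$ converge on the compact space $\Delta^{\mathbf Q_+}$. Second, the non-decreasing functions $t\mapsto\mathbf E|p^m_t|^2$ converge pointwise to a function $\varphi$, as Helly's theorem permits.

Let $(x_t)_{t\in\mathbf Q_+}$ have the limit law. It is a martingale. By lower semi-continuity, $\mathbf EH(x_t)\le H(p_0)+\lambda t$, so $x_t\in K$ a.s.

Fix rationals $s<t$. Let $\xi\ge0$ be a continuous function of finitely many coordinates dated at most $s$, which vanishes unless the date-$s$ coordinate lies in some compact subset of $K$. Each policy satisfies
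$$\mathbf E\big[\xi\,H(p^m_t)\big]\le\mathbf E\big[\xi\,\big(H(p^m_s)+\lambda(t-s)\big)\big].$$
The left integrand is non-negative and lower semi-continuous, and the right one is bounded and continuous. So the inequality passes to the limit. Thus $H(x_t)-\lambda t$ is a supermartingale on $\mathbf Q_+$.

Let $\hat p_t$ be the limit of $x_s$ as $s\downarrow t$ through the rationals, and take the usual augmentation of the filtration. By the regularisation theorem for supermartingales (Karatzas and Shreve, 1991, §1.3) and continuity of $H$, the process $(\hat p_t)$ is a $K$-valued càdlàg martingale, and $H(\hat p_t)-\lambda t$ is a supermartingale. By (1), $\mathbf E\Gamma(p_0,x_s)\le\lambda s$, so $\hat p_0=p_0$ by Fatou's lemma. Hence $(\hat p_t)$ is a policy from $p_0$.

For rational $s>t$, we have $\mathbf E|p^m_s-p^m_t|^2\to\varphi(s)-\varphi(t)$. It follows that $p^m_t\to\hat p_t$ in law at every continuity point $t$ of $\varphi$. Since $u$ is bounded and upper semi-continuous, $\limsup_m\mathbf Eu(p^m_t)\le\mathbf Eu(\hat p_t)$ for a.e. $t$. By Fatou's lemma, $(\hat p_t)$ earns at least $v(p_0)$. ∎

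### C Proof of Theorem 2: parts (a)–(d)

Fix an optimal policy. On any bounded interval $[0,T]$, the process $H(p_t)+\lambda(T-t)$ is a non-negative supermartingale, and so is a.s. bounded. In particular, left limits of the belief lie in $K$. When we use a random price $k$ known at time $t$, we apply Lemma 1 to the conditional law of $p_{t+h}$.

**Part (a).** Fix $k>0$, and let $G_k:=v_k-v$. This function is continuous, non-negative, non-increasing in $k$, and zero exactly on $Z_k$.

At time $t$, put $k':=\min\{k,\kappa_t\}$. Then $G_k\le G_{k'}$ everywhere, with equality at $p_t$. By Lemma 1(b) and (8),
$$\mathbf E_tv_{k'}(p_{t+h})\le v_{k'}(p_t)+\lambda k'h,\qquad\mathbf E_tv(p_{t+h})=v(p_t)+\lambda\,\mathbf E_t\int_t^{t+h}\kappa_s\,ds .$$
Subtracting, and using $k'\le\kappa_t$, we get
$$\mathbf E_tG_k(p_{t+h})\le G_k(p_t)+\lambda\,\mathbf E_t\int_t^{t+h}|\kappa_t-\kappa_s|\,ds .$$

Fix $a<b$ and $A\in\mathcal F_a$, and let $g(t):=\mathbf E[\mathbf 1_AG_k(p_t)]$. Integrating over $t\in[a,b]$ gives
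$$\frac1h\int_a^b\big(g(t+h)-g(t)\big)\,dt\le\frac\lambda h\int_0^h\mathbf E\int_a^b|\kappa_t-\kappa_{t+x}|\,dt\,dx .$$
As $h\downarrow0$, the left side tends to $g(b)-g(a)$, since $g$ is right-continuous. The right side tends to zero, by continuity of translation in $L^1$ along each path and by bounded convergence.

So $G_k(p_t)$ is a non-negative càdlàg supermartingale, and it stays at zero once it gets there. That is, the belief never leaves $Z_k$ after entering it. This holds a.s. for all rational $k>0$ at once, so $\kappa_t$ is non-increasing.

By (8), $\lambda\,\mathbf E\int_0^\infty\kappa_t\,dt\le\sup u-\inf u$. Hence $\kappa_t\to0$. Finally, $u(p_t)=v(p_t)-c\kappa_t$ is the sum of a submartingale and a non-decreasing process.

**Parts (b) and (c).** The non-negative submartingale $H(p_t)$ has a Doob–Meyer compensator. Write it as $\lambda t-A_t$. The speed limit says that the unused capacity $A_t$ is non-decreasing. Since the compensator is also non-decreasing, $A$ is continuous.

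Let $W_k:=v_k-kH$ be the concave envelope of $v-kH$, and define
$$\Phi_k(p,q):=2W_k\big(\tfrac{p+q}2\big)-W_k(p)-W_k(q)\ge0 .$$
This vanishes exactly when $W_k$ is affine on $[p,q]$. It is jointly continuous in $(k,p,q)$ for $k>0$, because $v_k(p)$ is continuous in $p$, and uniformly bounded and convex in $k$.

Take $k=\kappa_t$. Then $W_k\ge v-kH$, with equality at $p_t$. By Jensen's inequality, (8) and part (a),
$$\begin{aligned}\mathbf E_t\Phi_{\kappa_t}(p_t,p_{t+h})&\le W_k(p_t)-\mathbf E_tW_k(p_{t+h})\\&\le v(p_t)-\mathbf E_tv(p_{t+h})+\kappa_t\,\mathbf E_t\big[H(p_{t+h})-H(p_t)\big]\\&\le-\lambda h\,\mathbf E_t\kappa_{t+h}+\kappa_t\big(\lambda h-\mathbf E_t[A_{t+h}-A_t]\big).\end{aligned}$$
Summing over $t\in\{0,h,2h,\dots\}$, the price terms telescope, leaving
$$\mathbf E\sum_t\Big[\Phi_{\kappa_t}(p_t,p_{t+h})+\kappa_t(A_{t+h}-A_t)\Big]\le\lambda h\,\kappa(p_0).\tag{10}$$

For $k>0$, the sum is at least $kA_{\tau_k}$. Letting $h\to0$ gives $A_{\tau_k}=0$. By part (a), $\tau_k\uparrow\tau_0$ as $k\downarrow0$. So $A_{\tau_0}=0$, which is (b).

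By Fatou's lemma, a.s. the sum in (10) tends to zero along some subsequence of $h=1/m$. Let $s$ be a jump time with $\kappa_{s-}>0$, and consider the term with $t<s\le t+h$. Its first part converges to $\Phi_{\kappa_{s-}}(p_{s-},p_s)$, which must therefore vanish. Moreover, $\kappa(p_{s-})\le\kappa_{s-}$ by lower semi-continuity, and $\kappa(p_s)\le\kappa_{s-}$ by part (a). So $W_{\kappa_{s-}}$ touches $v-\kappa_{s-}H$ at both ends. This is (c).

**Part (d).** We first show that the belief does not jump at a predictable time. Let $\sigma_m\uparrow\sigma$ be stopping times, and fix $T<\infty$. By (1) and optional sampling,
$$\mathbf E\,\Gamma(p_{\sigma_m\wedge T},p_{\sigma\wedge T})\le\lambda\,\mathbf E(\sigma\wedge T-\sigma_m\wedge T)\to0 .$$
By Fatou's lemma, $p_{\sigma_m}\to p_\sigma$ a.s. on $\{\sigma<\infty\}$.

Apply this to $\sigma_m:=\inf\{t:\operatorname{dist}(p_t,Z_k)<1/m\}$. The limit $\sigma$ is at most $\tau_k$, and $p_\sigma\in Z_k$ when $\sigma<\infty$. So $\sigma=\tau_k$. If $0<s\le\tau_k$ and $p_{s-}\in Z_k$, then $\sigma_m<s$ for all $m$, whence $s=\tau_k$ and $p_s=p_{s-}$. Thus every jump at a time $s\le\tau_k$ starts outside $Z_k$, and so has $k':=\kappa_{s-}\ge\kappa(p_{s-})>k$.

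Such a jump cannot pass over a point of $Z_k$. Suppose that $z\in Z_k$ lay strictly between $p_{s-}$ and $p_s$. Since $v\le v_{k'}\le v_k$ and $v_k(z)=v(z)$, we would have
$$W_{k'}\le W_k-(k'-k)H,\quad\text{with equality at }z .$$
On the segment, the left side is affine by (c), and the right side is strictly concave. Their difference would be a non-negative, strictly concave function with an interior zero, which is impossible.

Now let $s$ be the first exit time from $O_k$, and suppose that it is finite. The set $O_k$ is open in $K$, and its boundary in $K$ lies in $Z_k$. So $0<s\le\tau_k$, $p_s\notin O_k$, and $p_{s-}$ is in the closure of $O_k$.

If there is no jump at $s$, then $p_s$ is on the boundary of $O_k$. If there is a jump, then the half-open segment $[p_{s-},p_s)$ avoids $Z_k$. It therefore lies in $O_k$, and again $p_s$ is on the boundary. In both cases $s=\tau_k$. ∎

### D Proof of Theorem 3(c)

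For $p\in\Delta$, write $x:=p(1)-p(2)$, $y:=p(3)$ and $d:=\min\{y,1-y\}$. Let $e_1,e_2,e_3$ be the degenerate beliefs, and let $z:=(\frac12,\frac12,0)$. The prior is $p_0:=(\frac14,\frac14,\frac12)$. For $\varepsilon\in(0,\frac12]$, let
$$u_\varepsilon:=-\varepsilon\min\{2|x|,1\}-\varepsilon d-\big(d-|x|/\varepsilon\big)^+ .$$

*The game.* The function $u_\varepsilon$ is continuous and piecewise affine. Choose affine functions $h_1=x,h_2,\dots,h_m$ such that $u_\varepsilon$ is affine on each cell $\{p:a_ih_i(p)\ge0\text{ for all }i\}$, for $a\in\{-1,1\}^m$.

Let these sign vectors be the actions. The decision-maker's payoff from $a$ is $La_1x+\sum_{i\ge2}a_ih_i$, where $L>0$. The sender's payoff from $a$ is any affine function that agrees with $u_\varepsilon$ on the cell of $a$. However ties are broken, the sender's flow payoff is $u_\varepsilon$, and the decision-maker's is $L|x|+\sum_{i\ge2}|h_i|$.

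*The unconstrained optimum.* We have $u_\varepsilon\le-\varepsilon|x|$, with equality exactly at $e_1,e_2,e_3$ and $z$. The concave function $-\varepsilon|x|$ is affine on the triangles $e_1ze_3$ and $e_2ze_3$, which cover $\Delta$. So
$$\operatorname{cav}u_\varepsilon=-\varepsilon|x|,\qquad Z=\{e_1,e_2,e_3,z\}.$$
The value at $p_0$ is zero, and $u_\varepsilon$ vanishes only at $z$ and $e_3$. The unique unconstrained optimum is therefore $\mu^*=\frac12\delta_z+\frac12\delta_{e_3}$.

*The slow optimum.* Let $\beta$ be the slow-persuasion value at $p_0$ for the flow payoff $-d$. It does not depend on $\varepsilon$. Since $\operatorname{cav}(-d)=0>-d(p_0)$, Corollary 1 gives $\beta<0$.

Consider the equal-probability split of $p_0$ into $p_0\pm\frac\varepsilon4(1,-1,0)$. At both atoms, $u_\varepsilon=-\varepsilon^2-\varepsilon/2$. The cost of the split tends to zero with $\varepsilon$, while $u_\varepsilon(p_0)$ stays bounded. By (2), we may fix $\varepsilon$ so small that the sender's value at $p_0$ is at least $\beta/2$.

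Since $u_\varepsilon\le-d+|x|/\varepsilon$, every optimal policy satisfies
$$\mathbf E\int_0^\infty re^{-rt}|x_t|\,dt\ge\varepsilon\,(\beta/2-\beta)=\varepsilon|\beta|/2>0.\tag{11}$$
As $|x_t|$ is a submartingale, $\mathbf E|x_\infty|>0$.

By Theorem 3(a), $\nu$ is supported on $Z$. Because its mean is $p_0$, we have $\nu(e_3)=\frac12$ and $\nu(e_1)=\nu(e_2)>0$. So $\nu$ arises from $\mu^*$ by splitting some of the mass at $z$ between $e_1$ and $e_2$, and is strictly more informative.

Finally, (11) shows that the decision-maker earns at least $L\varepsilon|\beta|/2$. Under $\mu^*$, he earns at most $\sum_{i\ge2}\max|h_i|$. The sender's problem does not depend on $L$, so it suffices to take $L$ large. ∎
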